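# FROM ACCESSIBILITY TO ACCURACY: SHARP LAWS FOR GENERATION UNDER RESTRICTED READOUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A conditional generator that reads its prompt through a restricted function class loses part of its guidance signal. *Plan Before You Denoise* proves that, for one Gaussian sign-product distribution and a linear readout of accessibility $\alpha$, at least a fraction $1-\alpha$ of the baseline velocity risk remains. It deduces chance-level generation when $\alpha=0$. We give sharp laws for general data and every level of accessibility. (1) *Risk*: for any finite label set and any readout class closed under affine rescaling, the best data-independent fraction is exactly $1/(1+\kappa^2)$, where $\kappa$ is a margin between labels. (2) *Output*: for binary labels and linear readouts, we find the probability that the optimal restricted reverse diffusion draws each label. It does not depend on the data distribution. (3) *Accuracy*: with $p$ readout dimensions and guidance gain $\lambda\ge1$, the largest advantage over chance is $(1+o(1))\min\{1,\frac4{\pi^2}\lambda^2\alpha\ln^2p\}$ as $p\to\infty$, uniformly in $\alpha$, $\lambda$ and the data. In particular, a field that removes almost none of the velocity risk can draw the correct answer almost every time.

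## 1 INTRODUCTION

A prompt can determine an answer that the generator is unable to read. Anonymous (2026) models this by restricting the velocity field's dependence on the prompt to a class $\mathcal H$. Following Xu et al. (2020), the class is scored by its *accessibility* $\alpha$, the fraction of label variance it explains. The main theorem of that paper is

$$R_{\mathcal H,\sigma}\ge(1-\alpha)J_\sigma. \tag{1}$$

Here $R_{\mathcal H,\sigma}$ is the least velocity risk of a restricted field, and $J_\sigma$ is the risk of ignoring the prompt.

**Two open questions.** Inequality (1) is proved for one data distribution, a balanced binary label and a linear class. What replaces it in general? Its consequence for generated images is proved only at $\alpha=0$. How accurate can the sampler be when $\alpha$ is small but positive?

**Why accuracy needs a separate argument.** At each state, the optimal field fits the label by least squares, weighting the classes by their current posterior probabilities. These weights change during sampling, so one trajectory consults many readouts. We show that it can detect whether any partial sum of an orthogonal series exceeds a threshold. Its power is therefore governed by the Rademacher–Menshov maximal inequality.

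**Contributions.**

- **The optimal risk constant.** We find it for every readout class, including nonlinear ones, with arbitrary data and any finite label set (Theorem 1). For balanced binary labels, the best constant in terms of $\alpha$ is $(1-\alpha)/(1+\alpha)$.
- **An exact output law.** We express the distribution of the generated label through two scalar integrals (Theorem 2).
- **The optimal accuracy bound.** We prove upper and lower bounds with the same leading constant (Theorem 3). Two readouts with identical risk at every noise level can have accuracies near $1/2$ and near $1$ (Corollary 2).

## 2 SETUP

**Data and risk.** Let $A$ be a random prompt. The label $Y=f(A)$ takes finitely many values (at least two), each with positive probability. The image $D\in\mathbb R^d$ is independent of $A$ given $Y$, and $\mathbb E\|D\|^2<\infty$. A *data law* specifies the distribution of $D$ given each label. For $\sigma\in(0,1)$ and independent $G\sim\mathcal N(0,I_d)$, put

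$$X_\sigma=(1-\sigma)D+\sigma G.$$

Let $v^0_\sigma=\mathbb E[G-D\mid X_\sigma]$ and $v^Y_\sigma=\mathbb E[G-D\mid X_\sigma,Y]$.

A *readout class* is a nonempty set $\mathcal H\subset L^2(P_A)$ closed under $h\mapsto bh+c$ for $b,c\in\mathbb R$. A measurable field $v(x,a)$ is *admissible* if every coordinate of $v(x,\cdot)$ lies in $\mathcal H$ for almost every $x$. Define

$$R_{\mathcal H,\sigma}=\inf_{v\text{ admissible}}\mathbb E\|v(X_\sigma,A)-v^Y_\sigma\|^2,\qquad J_\sigma=\mathbb E\|v^0_\sigma-v^Y_\sigma\|^2.$$

We pass freely between a field $v$ and its denoiser $m=x-\sigma v$. This preserves admissibility and multiplies risks by $\sigma^2$. The two Bayes fields correspond to $m^0=\mathbb E[D\mid X_\sigma]$ and $m^Y=\mathbb E[D\mid X_\sigma,Y]$.

When $Y$ is uniform on $\{-1,1\}$, the accessibility is

$$\alpha_{\mathcal H}=1-\inf_{h\in\mathcal H}\mathbb E(Y-h(A))^2.$$

**Sampler.** Use the coordinates $s=(1-\sigma)^2/\sigma^2$ and $u=(1-\sigma)x/\sigma^2$. Given the optimal admissible denoiser $m^\star$, run

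$$dU_s=\big[m^0+\lambda(m^\star-m^0)\big](s,U_s,A)\,ds+dB_s,\qquad U_0=0, \tag{2}$$

where $B$ is a Brownian motion independent of $A$. The generated state is $\widehat X_\sigma=(1-\sigma)U_s/s$.

This is the usual reverse-time SDE in stochastic-localization coordinates (Montanari, 2023). Gain $\lambda=1$ is plain conditional sampling, and $\lambda>1$ is classifier-free guidance (Ho & Salimans, 2022).

## 3 THEORETICAL ANALYSIS

All proofs are in Appendix B.

### 3.1 RISK LAW: HOW MUCH GUIDANCE IS LOST

**Definition 1.** Let $\mu_y(h)$ and $\tau_y(h)$ be the mean and standard deviation of $h(A)$ given $Y=y$. The *margin* of $\mathcal H$ is

$$\kappa=\sup_{h\in\mathcal H}\max_{y\ne y'}\frac{|\mu_y(h)-\mu_{y'}(h)|}{\tau_y(h)+\tau_{y'}(h)}\in[0,\infty],\qquad 0/0:=0.$$

The ratio is the one maximized by the minimax probability machine of Lanckriet et al. (2002).

**Theorem 1 (Optimal velocity-risk law).** *For every prompt law, label function, readout class, data law and $\sigma\in(0,1)$,*

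$$R_{\mathcal H,\sigma}\ge\frac{J_\sigma}{1+\kappa^2}.$$

*For each fixed $(P_A,f,\mathcal H,\sigma,d)$, the infimum of $R_{\mathcal H,\sigma}/J_\sigma$ over data laws with $J_\sigma>0$ equals $1/(1+\kappa^2)$.*

**Corollary 1 (Accessibility form).** *For balanced binary labels,*

$$R_{\mathcal H,\sigma}\ge\frac{1-\alpha_{\mathcal H}}{1+\alpha_{\mathcal H}}\,J_\sigma.$$

*The constant is best possible at every accessibility in $(0,1)$, even among two-dimensional linear classes.*

Thus (1) does not extend unchanged to general data. With three labels, small overall correlation gives no positive constant at all. For example, let $h$ equal $1$ on the first label, $-1$ on the second, and a fair $\pm N$ coin on the third. Its correlation with every function of $Y$ is $O(1/N)$, yet $\kappa=\infty$.

### 3.2 OUTPUT LAW: WHICH LABEL IS DRAWN

For the rest of this section, $Y$ is uniform on $\{-1,1\}$ and $\mathcal H$ is a finite-dimensional linear space containing $1$, as in Anonymous (2026).

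**Definition 2.** Let $T:\mathcal H\to\mathcal H$ be the self-adjoint contraction $Th=\Pi_{\mathcal H}(fh)$, where $\Pi_{\mathcal H}$ is orthogonal projection. Decompose the constant function into nonzero eigenvectors with distinct eigenvalues:

$$1=\sum_i\xi_i,\qquad T\xi_i=t_i\xi_i,\qquad \nu_i=\mathbb E\xi_i^2.$$

The *spectral measure* is $\nu=\sum_i\nu_i\delta_{t_i}$. The *condition number* is $\chi_{\mathcal H}=1/(1-\|T\|)\in[1,\infty]$. For $|z|<1$, put

$$\psi(z,a)=\sum_i\frac{t_i\xi_i(a)}{1+zt_i},\qquad \Psi(z,a)=\lambda\sum_i\xi_i(a)\ln(1+zt_i).$$

Since $T1=\Pi_{\mathcal H}f$, we have $\mathbb E[Y\xi_i]=t_i\nu_i$ and $\sum_i\nu_it_i^2=\alpha_{\mathcal H}$. Write $H(s,u)=\mathbb E[Y\mid X_\sigma=x]$, and take all gradients in $u$.

**Proposition 1 (Optimal field).** *For every data law, $m^\star=m^0+\psi(H,a)\nabla H$, and*

$$\sigma^2R_{\mathcal H,\sigma}=\mathbb E\left[\|\nabla H\|^2\left(\frac1{1-H^2}-\int\frac{t^2\,\nu(dt)}{1+tH}\right)\right]. \tag{3}$$

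*Inequality (1) holds if $\nu$ is symmetric, or if an orthogonal map exchanges the two class distributions.*

The last case includes the sign-product model. To score generated images, we assume

$$Y=g(D)\text{ for a measurable }g,\qquad \mathbb Ee^{c\|D\|^2}<\infty\text{ for some }c>0. \tag{S}$$

The sign-product model satisfies (S), as does all bounded data whose label can be read from the image.

**Theorem 2 (Exact output law).** *Assume (S), and fix a prompt $a$ for which both integrals*

$$I_\pm(a)=\int_0^1e^{-2\Psi(\pm z,a)}\,dz$$

*are finite. Along (2), $H(s,U_s)$ converges almost surely to some $\widehat Y\in\{-1,1\}$, and*

$$\mathbb E[\widehat Y\mid A=a]=F(a):=\frac{I_-(a)-I_+(a)}{I_-(a)+I_+(a)}.$$

*If $\chi_{\mathcal H}<\infty$, the integrals are always finite, $\widehat D=\lim_{\sigma\to0}\widehat X_\sigma$ exists, and $g(\widehat D)=\widehat Y$ almost surely.*

### 3.3 ACCURACY LAW: HOW OFTEN THE LABEL IS CORRECT

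**Definition 3.** The *advantage* of the sampler is

$$\mathrm{Adv}_\lambda(\mathcal H)=\limsup_{s\to\infty}\mathbb E\big[Y\operatorname{sign}H(s,U_s)\big].$$

Its *accuracy* is $(1+\mathrm{Adv}_\lambda)/2$.

In the sign-product model, $\operatorname{sign}H$ is exactly the sign-product score of $\widehat X_\sigma$. Whenever $\chi_{\mathcal H}<\infty$, Theorem 2 shows that the accuracy is $\Pr(g(\widehat D)=Y)$.

**Theorem 3 (Optimal accuracy law).** *Fix a data law satisfying (S), $\alpha\in(0,1]$ and $\lambda\ge1$. Let $p$ and $\chi$, one of which may be infinite, satisfy*

$$1\le L:=\min\{\ln p,\ \ln\ln\ln\chi\}<\infty.$$

*Take the supremum over prompt laws, balanced labels and linear readouts with $\alpha_{\mathcal H}\le\alpha$, $\dim\mathcal H\le p$ and $\chi_{\mathcal H}\le\chi$. Then*

$$\sup\mathrm{Adv}_\lambda(\mathcal H)=\big(1+O(L^{-1/2})\big)\min\left\{1,\ \frac4{\pi^2}\lambda^2\alpha L^2\right\},$$

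*with an absolute implied constant. The lower bound holds with $A$ uniform on a Boolean cube, $f$ equal to parity, and a readout that does not depend on the data law.*

**Low-degree readouts.** Polynomials of degree at most $r\ge1$ in $m$ uniform bits have dimension at most $(m+2)^r$. Hence every balanced Boolean function satisfies

$$\mathrm{Adv}_\lambda\le C\lambda^2r^2\ln^2(m+2)\sum_{|S|\le r}\widehat f(S)^2.$$

The chance-level result of Anonymous (2026) is the case in which the sum vanishes.

**Corollary 2 (Risk does not determine accuracy).** *For every $\varepsilon\in(0,1)$ there are two prompt–readout pairs, each of accessibility at most $\varepsilon$, with the following properties under every data law satisfying (S).*

1. *At every noise level, their restricted risks are equal and at least $(1-\varepsilon)J_\sigma$.*
2. *At gain $\lambda=1$, one has accuracy at least $1-\varepsilon$ and the other at most $(1+\varepsilon)/2$.*

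## 4 CONCLUSION

A pairwise margin determines how much velocity risk a readout must leave. Accessibility controls generation accuracy up to a squared logarithm, and that factor is necessary.

The extremal readouts are far from practical. At gain one, a constant advantage requires dimension exponential in $\alpha^{-1/2}$ and condition number triply exponential in $\alpha^{-1/2}$. When either quantity is bounded, the advantage is $O(\lambda^2\alpha)$.

Theorems 2 and 3 concern binary labels and the continuous-time stochastic sampler. We do not prove them for the deterministic flow or for a fixed step budget.

## A RELATED WORK

### A.1 Restricted readouts and data processing

The risk framework is due to Anonymous (2026). Proposition 1 is that paper's least-squares and symmetrization argument, written in spectral form for general data.

When $\mathcal H$ contains all functions of a feature, $\kappa^2/(1+\kappa^2)$ is the contraction coefficient of the channel from label to feature. Ordentlich & Polyanskiy (2020) showed that pairs of inputs determine such coefficients. Theorem 1 has the same pairwise structure for arbitrary readout classes.

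### A.2 Guidance and imperfect scores

Wu et al. (2024) analyze classifier confidence under guidance for Gaussian mixtures. Li & Jiao (2025) and Azangulov et al. (2025) treat general data by applying Itô's formula to the class posterior, an idea we use in Theorem 2. Bozorgnia (2026) identifies the exit probabilities of the exact reverse diffusion with posteriors. These arguments concern the true conditional or unconditional score.

Sahu et al. (2026) and Giapitzakis et al. (2026) give sampling guarantees when classifier or score errors are small. In our regime, almost all of the conditional signal is missing. Montanari & Vu (2025) show that drifts nearly optimal among efficient ones can sample incorrectly. Corollary 2 goes the other way: an optimal restricted drift with nearly maximal risk can draw the correct label.

### A.3 Orthogonal series

The maximal inequality of Rademacher and Menshov, and the Hilbert-matrix example showing its sharpness, are classical (Kashin & Saakyan, 1989; see Bednorz, 2006, for constants). Our proof of Lemma 1 uses the square-root factorization of Bennett (1977) and Fichtenberger et al. (2022). The dyadic comparison in Lemma 2 adapts the Kaczmarz–Menshov treatment of Cesàro means (Alexits, 1961). Our contribution is to show that these tools determine the accuracy of a restricted diffusion sampler.

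## B THEORETICAL ANALYSIS AND PROOFS

### B.1 Risk law: Theorem 1 and Corollary 1

**Step 1: The inequality.** Assume $\kappa<\infty$ and fix $h\in\mathcal H$. The intervals $[\mu_y-\kappa\tau_y,\mu_y+\kappa\tau_y]$ intersect pairwise, so they share a point $c$. For any real numbers $\zeta_y$, Cauchy–Schwarz gives

$$(\zeta_y-c)^2\le\big(|\zeta_y-\mu_y|+\kappa\tau_y\big)^2\le(1+\kappa^2)\,\mathbb E[(h-\zeta_y)^2\mid Y=y].$$

Average over the posterior of $Y$ given $X_\sigma=x$. Since $A$ and $X_\sigma$ are independent given $Y$,

$$\operatorname{Var}(\zeta_Y\mid X_\sigma=x)\le(1+\kappa^2)\,\mathbb E[(h-\zeta_Y)^2\mid X_\sigma=x].$$

Take $h$ and $\zeta_y$ to be matching coordinates of $v(x,\cdot)$ and $v^y_\sigma(x)$. Summing over coordinates and integrating in $x$ proves the inequality.

**Step 2: A nearly extremal pair of labels.** If $\kappa=0$, equality holds because $v^0_\sigma$ is admissible. Otherwise, fix $h,y,y'$ with $\Delta=|\mu_y-\mu_{y'}|>0$, and let $w\in(0,1)$. Write $\mathbb E_w$ for expectation when the labels $y,y'$ have probabilities $w,1-w$. Put $\zeta=\mathbf 1\{Y=y\}$.

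The best affine function $\bar h$ of $h$ for predicting $\zeta$ satisfies

$$\theta_w:=\frac{\mathbb E_w(\bar h-\zeta)^2}{w(1-w)}=\left(1+\frac{\Delta^2}{\tau_y^2/(1-w)+\tau_{y'}^2/w}\right)^{-1}.$$

The infimum over $w$ of the inner denominator is $(\tau_y+\tau_{y'})^2$. Hence $\theta_w$ can be made arbitrarily close to $1/(1+\kappa^2)$.

**Step 3: Data that isolates this pair.** Number the labels by positive integers, and fix $0<\rho<\min_k\Pr(Y=k)$. Choose an event $E\subset\{Y\in\{y,y'\}\}$, independent of $A$ given $Y$, with

$$\Pr(E,Y=y)=\rho w,\qquad \Pr(E,Y=y')=\rho(1-w).$$

Set $D=\epsilon\zeta e_1$ on $E$ and $D=NYe_1$ off $E$.

Let $k(x)$ be the element of $\{0\}\cup\{\text{labels}\}$ nearest to $x_1/((1-\sigma)N)$. Consider the admissible denoiser that outputs $\epsilon\bar h(a)e_1$ if $k(x)=0$, and $Nk(x)e_1$ otherwise. It selects the wrong cluster with probability $e^{-\Omega(N^2)}$. Since $m^Y=\mathbb E[D\mid X_\sigma,A]$, its mean squared distance to $m^Y$ is at most its mean squared distance to $D$. Therefore

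$$\limsup_{N\to\infty}\sigma^2R_{\mathcal H,\sigma}\le\rho\epsilon^2w(1-w)\theta_w.$$

Next, $\sigma^2J_\sigma=\mathbb E\|D-m^0\|^2-\mathbb E\|D-m^Y\|^2$. The second term tends to zero, because the cluster and $Y$ together determine $D$. Revealing $\mathbf 1_E$ can only decrease the first term. Thus

$$\liminf_{N\to\infty}\sigma^2J_\sigma\ge\rho\epsilon^2\,\mathbb E_w\operatorname{Var}_w\big(\zeta\mid(1-\sigma)\epsilon\zeta+\sigma G_1\big).$$

As $\epsilon\to0$, the last expectation tends to $w(1-w)$. So $\inf R_{\mathcal H,\sigma}/J_\sigma\le\theta_w$. ∎

**Proof of Corollary 1.** By affine closure, $\alpha_{\mathcal H}$ is the supremum of the squared correlations of readouts with $Y$. Hence

$$\frac{2\alpha_{\mathcal H}}{1-\alpha_{\mathcal H}}=\sup_h\frac{(\mu_1-\mu_{-1})^2}{\tau_1^2+\tau_{-1}^2}\ge\kappa^2.$$

For equality, take $A$ uniform on $\{-1,1\}^2$, $Y=A_1$, and $\mathcal H=\operatorname{span}\{1,(1+A_1)(1+bA_2)\}$. Here $\tau_{-1}=0$, and $\alpha_{\mathcal H}=1/(1+2b^2)$ takes every value in $(0,1)$. Apply Theorem 1. ∎

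### B.2 Output law: Proposition 1 and Theorem 2

Define

$$Z_y(s,u)=\mathbb E\big[e^{u\cdot D-s\|D\|^2/2}\mid Y=y\big],\qquad Z=(Z_1+Z_{-1})/2.$$

Bayes' rule gives $Z_y=(1+yH)Z$ with $|H|<1$. It also gives $m^0=\nabla\ln Z$ and

$$m^y=\nabla\ln Z_y=m^0+\frac{y\nabla H}{1+yH}. \tag{4}$$

**Proof of Proposition 1.** Given the state, $A$ has density $1+fH$ with respect to $P_A$. By (4), the optimal correction to $m^0$ is $\psi\nabla H$, where $\psi\in\mathcal H$ is the weighted least-squares fit to $f/(1+fH)$.

The normal equations are $(\mathrm{Id}+HT)\psi=T1$, and their solution is $\psi(H,\cdot)$. The residual is $(1-H^2)^{-1}-\langle T1,\psi\rangle$, which gives (3). Its first term alone gives $\sigma^2J_\sigma$.

Under either symmetry, we may average the second term of (3) over $t\mapsto-t$ or over $H\mapsto-H$. This replaces $(1+tH)^{-1}$ by $(1-t^2H^2)^{-1}\le(1-H^2)^{-1}$, and (1) follows. ∎

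**Proof of Theorem 2.** We use the scale-function method and standard results on SDEs (Karatzas & Shreve, 1991, Sections 3.5, 5.2 and 5.5).

**Step 1: Well-posedness.** By (S), each $Z_y$ is smooth on $[0,\infty)\times\mathbb R^d$. On bounded time intervals, $|\ln Z_y|=O(1+\|u\|^2)$: the upper bound follows from (S), and the lower bound from Jensen's inequality. Since $\ln Z_y$ is convex in $u$, its gradient $m^y$ has at most linear growth. The same holds for $m^0$.

By (4), $\nabla H=\frac12(1-H^2)(m^1-m^{-1})$. Also,

$$(1-z^2)|\psi(z,a)|\le2\sum_i|\xi_i(a)|.$$

The drift in (2) is therefore locally Lipschitz with linear growth. There is a unique global solution, whose path law we call $P_a$.

Let $P_0$ be the path law with drift $m^0$. It is the law of $(sD+B_s)_{s\ge0}$ (Montanari, 2023). In this representation, $U_s/s\to D$ and $H(s,U_s)=\mathbb E[Y\mid U_r,\ r\le s]$. Martingale convergence and $Y=g(D)$ give

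$$H(s,U_s)\to g\Big(\lim_{r\to\infty}U_r/r\Big)\in\{-1,1\}\qquad P_0\text{-almost surely}. \tag{5}$$

**Step 2: Transfer of null sets.** Put

$$\mathcal E_s=\int_0^s\lambda^2\psi(H,a)^2\|\nabla H\|^2\,dr,$$

and let $s_k$ be the first time that $\mathcal E_s$ reaches $k$. By the theorems of Novikov and Girsanov, switching off the added drift at $s_k$ produces a law on infinite paths equivalent to $P_0$. By uniqueness, this law agrees with $P_a$ on $\{s_k=\infty\}$. Taking the union over $k$ shows that (5) holds $P_a$-almost surely on $\{\mathcal E_\infty<\infty\}$.

**Step 3: The scale function.** Each $Z_y$ solves $\partial_sZ_y+\frac12\Delta Z_y=0$. Hence $\partial_sH+m^0\cdot\nabla H+\frac12\Delta H=0$. By Itô's formula, $H_s:=H(s,U_s)$ satisfies

$$dH_s=\lambda\psi(H_s,a)\|\nabla H\|^2ds+\nabla H\cdot dB_s,\qquad H_0=0.$$

Let $S(z)=\int_0^ze^{-2\Psi(r,a)}dr$. Then $S''=-2\lambda\psi S'$, so $S(H_s)$ is a local martingale. It takes values in $[-I_-,I_+]$. It is thus a bounded martingale, it converges, and

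$$\int_0^\infty S'(H_s)^2\|\nabla H\|^2ds<\infty\quad\text{almost surely}. \tag{6}$$

Since $S$ is continuous and strictly increasing on $[-1,1]$, $H_s$ has a limit $\widehat Y$.

On $\{|\widehat Y|<1\}$, the path of $H_s$ stays in a compact subinterval of $(-1,1)$. There $\psi$ is bounded and $S'$ is bounded below, so (6) gives $\mathcal E_\infty<\infty$. By Step 2, this event is null. Finally, $\mathbb ES(\widehat Y)=0$ gives $\Pr(\widehat Y=1)=I_-/(I_-+I_+)$.

If $\chi_{\mathcal H}<\infty$, then $\psi$ and $\Psi$ are bounded on all of $(-1,1)$. Both integrals are finite, $\mathcal E_\infty<\infty$ almost surely, and (5) gives the last assertion. ∎

### B.3 Accuracy law: upper bound in Theorem 3

Below, $C$ denotes an absolute constant that may change from line to line.

**Lemma 1 (Rademacher–Menshov inequality).** *Let $\eta_1,\dots,\eta_n$ be orthogonal, with $\sum_i\mathbb E\eta_i^2=\beta$. With the supremum taken over all monotone sequences $w\in[0,1]^n$,*

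$$\Big\|\sup_w\Big|\sum_iw_i\eta_i\Big|\Big\|_2\le\Big(\frac{\ln n}\pi+3\Big)\sqrt\beta.$$

*Proof.* Let $c_k=4^{-k}\binom{2k}k$ be the coefficients of $(1-x)^{-1/2}$. Since $c_k^2\le1/(\pi k)$ for $k\ge1$,

$$\gamma:=\sum_{k<n}c_k^2\le2+\pi^{-1}\ln n.$$

Put $\theta_k=\sum_{i\le k}c_{k-i}\eta_i$. Squaring the generating function shows that

$$S_j:=\sum_{i\le j}\eta_i=\sum_{k\le j}c_{j-k}\theta_k.$$

Thus $\mathbb E\max_jS_j^2\le\gamma\sum_k\mathbb E\theta_k^2\le\gamma^2\beta$. Summation by parts, applied to $w$ or to $1-w$, bounds the supremum in the lemma by $\max_j|S_j|+|S_n|$. ∎

Now put $\beta=\lambda^2\alpha_{\mathcal H}$ and $\ell(z)=-\ln(1-|z|)$. Norms and expectations are over the prompt.

**Lemma 2 (Size of the potential).** *We have $\|\Psi(z)\|_2\le\sqrt\beta\,\ell(z)$ and $|\mathbb E[Y\Psi(z)]|\le\beta\,\ell(z)$. Moreover,*

$$M:=\sup_{0<|z|<1}\frac{|\Psi(z)|}{\ell(z)}\quad\text{satisfies}\quad\|M\|_2\le(L/\pi+C)\sqrt\beta.$$

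*Proof.* The variables $\eta_i=\lambda t_i\xi_i$ are orthogonal, and $\sum_i\mathbb E\eta_i^2=\beta$. Define

$$\phi_\ell(t)=\frac1{1+(1-t)(e^\ell-1)},\qquad w_\ell(t)=\frac1\ell\int_0^\ell\phi_r(t)\,dr.$$

The weight $w_\ell(t)$ lies in $[0,1]$ and increases with $t$. Differentiation in $\ell$ verifies that $\ln(1-t(1-e^{-\ell}))=-t\ell w_\ell(t)$. Therefore

$$\Psi\big(\mp(1-e^{-\ell})\big)=\mp\ell\sum_i\eta_iw_\ell(\pm t_i).$$

The first two claims follow from orthogonality and from $\sum_i|\mathbb E[Y\eta_i]|=\lambda\alpha_{\mathcal H}\le\beta$. If $L=\ln p$, the third follows from Lemma 1 after sorting the $t_i$.

Suppose instead that $L=\ln\ln\ln\chi$, so that $|t_i|\le1-1/\chi$. Let $b(t)\ge1$ be the largest power of two not exceeding $\ln(2e/(1-t))$. Put

$$\widetilde w_\ell(t)=\min\{1,b(t)/\ell\},$$

which is nondecreasing in $t$. The range $|t|\le1-1/\chi$ splits into $O(\ln\ln\chi)$ intervals on which both $b(t)$ and $b(-t)$ are constant. Sum the $\eta_i$ within each interval and apply Lemma 1. This gives

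$$\Big\|\sup_{\ell,\pm}\Big|\sum_i\eta_i\widetilde w_\ell(\pm t_i)\Big|\Big\|_2\le(L/\pi+C)\sqrt\beta.$$

It remains to control $d_\ell=w_\ell-\widetilde w_\ell$. Write $b=b(t)$, and note that $\ell\partial_\ell w_\ell=\phi_\ell-w_\ell$.

- For $\ell\le b$, convexity of the exponential gives $0\le1-w_\ell\le1-\phi_\ell\le(1-t)(e^\ell-1)\le2e\ell/b$.
- For $\ell\ge b$, we have $0\le\phi_\ell\le w_\ell\le4b/\ell$, because $\int_0^\infty\phi_r\,dr=-\ln(1-t)/t\le4b$. The integral equals $1$ at $t=0$.

Hence $|d_\ell|+|\ell\partial_\ell d_\ell|\le C\min\{\ell/b,b/\ell\}$ for $\ell\ne b$. For either sign, $E(\ell)=\sum_i\eta_id_\ell(\pm t_i)$ is locally absolutely continuous and tends to $0$ as $\ell\to0$. So

$$\sup_\ell E(\ell)^2\le\int_0^\infty\big(E^2+(\ell E')^2\big)\frac{d\ell}\ell.$$

By orthogonality, the right side has expectation at most $C\beta$. ∎

**Proof of the upper bound.** Choose $\Gamma=L/\pi+C\ge1$ with $\|M\|_2\le\Gamma\sqrt\beta$. Set $\delta=\frac12\Gamma^{-1/2}$ and $\mathcal G=\{2M\le1-\delta\}$. By Markov's inequality,

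$$\Pr(\mathcal G^c)\le\frac{4\Gamma^2\beta}{(1-\delta)^2}. \tag{7}$$

We show that the prompts in $\mathcal G$ contribute only a lower-order term.

Let $K_\pm=\int_0^1\Psi(\pm z)\,dz$ and $W=|K_+|+|K_-|$. Since $\int_0^1\ell(z)\,dz=1$, Lemma 2 gives $\|W\|_2\le2\sqrt\beta$ and $|\mathbb E[YK_\pm]|\le\beta$.

On $\mathcal G$, we have $e^{2|\Psi(z)|}\le(1-|z|)^{\delta-1}$. Both $I_\pm$ are then finite, so Theorem 2 applies. Taylor's theorem gives

$$I_\pm=1-2K_\pm+r_\pm,\qquad 0\le r_\pm\le2\int_0^1\Psi(\pm z)^2(1-z)^{\delta-1}dz.$$

Put $r=r_++r_-$. Since $\int_0^1\ell(z)^2(1-z)^{\delta-1}dz=2\delta^{-3}$, we get $\mathbb E[r\mathbf 1_{\mathcal G}]\le8\beta\delta^{-3}$.

Rearranging $F(I_-+I_+)=I_--I_+$ yields

$$F-(K_+-K_-)=F(K_++K_-)+\tfrac12(r_--r_+-Fr).$$

The right side is at most $|F|W+r$ in absolute value. In particular, $|F|\le\min\{1,2W+r\}$. Treating $W\le1$ and $W>1$ separately gives

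$$|F-(K_+-K_-)|\le2W^2+2r\qquad\text{on }\mathcal G.$$

By Cauchy–Schwarz,

$$\big|\mathbb E[Y(K_+-K_-)\mathbf 1_{\mathcal G}]\big|\le2\beta+2\sqrt{\beta\Pr(\mathcal G^c)}.$$

Dominated convergence on $\mathcal G$ and (7) now give

$$\begin{aligned}\mathrm{Adv}_\lambda&\le\Pr(\mathcal G^c)+\mathbb E[YF\mathbf 1_{\mathcal G}]\\&\le\beta\left(\frac{4\Gamma^2}{(1-\delta)^2}+\frac{4\Gamma}{1-\delta}+10+\frac{16}{\delta^3}\right)\\&\le\beta\left(\frac{4L^2}{\pi^2}+CL^{3/2}\right).\end{aligned}$$

Together with $\mathrm{Adv}_\lambda\le1$, this proves the upper bound. ∎

### B.4 Accuracy law: lower bound in Theorem 3, and Corollary 2

We may assume that $L$ exceeds a large absolute constant. Otherwise the class of constant readouts suffices, after enlarging the implied constant in the theorem.

The construction places a barrier in front of the wrong label. Its position depends on the prompt, and a large partial sum of an orthogonal series creates it.

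**Step 1: A contraction with large tail sums.** Let $n$ and $\delta$ be the largest integer powers of two not exceeding $e^L/(3L)$ and $L^{-1/2}$, respectively. Set

$$Q_{ji}=\frac1{\pi(i-j+1/2)}\quad(1\le i,j\le n),\qquad V=\Big(I_n-\frac{\mathbf 1\mathbf 1^\top}n\Big)Q.$$

The entries of the Toeplitz matrix $Q$ are Fourier coefficients of the unimodular function $-\mathrm ie^{\mathrm i\theta/2}$ on $(0,2\pi)$. Hence $\|V\|\le\|Q\|\le1$, and in particular $|V_{ji}|\le1$. Every column of $V$ sums to zero.

For any set $S$ of columns, $|\mathbf 1^\top Q\mathbf 1_S|/n\le1$. Also, $\sum_{i\ge j}Q_{ji}\ge\pi^{-1}\ln(n-j+1)$. With

$$\Lambda:=\pi^{-1}\ln(\delta n)-2=L/\pi-O(\ln L),$$

we conclude that

$$\sum_{i\ge j}V_{ji}\ge\Lambda+1\qquad\text{whenever }j\le(1-\delta)n. \tag{8}$$

**Step 2: The readout.** Put $c=1/(2\lambda\Lambda)$, so that $c\le\delta$. Let $\omega_1=\min\{1,\alpha/c^2\}$, and choose a dyadic rational $\omega\in[(1-\delta)\omega_1,\omega_1]$. Set

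$$\rho=(1-2\delta)\omega,\qquad \epsilon=\delta\omega,\qquad \bar\nu=\frac{\omega c^2}{2n},\qquad N=n^3,$$

and let $t_{\pm i}=\pm(1-e^{-N^i})$ for $1\le i\le n$. Define $q^y_i=\bar\nu(1+yt_i)$ for $i\in\{\pm1,\dots,\pm n\}$. These numbers are positive and sum to $\omega c^2$.

Given $Y=y$, generate a vector $\xi\in\mathbb R^{2n}$ in one of three ways.

- *Active, with probability $\rho$.* Draw $j$ uniformly from $\{1,\dots,n\}$. Set $\xi_{yi}=cV_{ji}$ and $\xi_{-yi}=0$ for $1\le i\le n$.
- *Balancing, with probability $\epsilon$.* Set $\xi=q^y/\epsilon+(\Sigma_y/\epsilon)^{1/2}\varsigma$, where $\varsigma$ is uniform on $\{-1,1\}^{2n}$ and $\Sigma_y$ is defined below.
- *Idle, otherwise.* Set $\xi=0$.

The active case contributes zero to $\mathbb E[\xi\mid Y=y]$. Its contribution $\Omega_y$ to the second-moment matrix is $\rho c^2V^\top V/n$ on the indices of sign $y$, and zero elsewhere. On those indices $q^y_i\ge2\bar\nu(1-\delta)$, while $\rho c^2/n=2\bar\nu(1-2\delta)$. Therefore

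$$\Omega_y\preceq(1-\delta)\operatorname{diag}(q^y).$$

By Cauchy–Schwarz and $c\le\delta$,

$$q^y(q^y)^\top/\epsilon\preceq(\omega c^2/\epsilon)\operatorname{diag}(q^y)\preceq\delta\operatorname{diag}(q^y).$$

So $\Sigma_y:=\operatorname{diag}(q^y)-\Omega_y-q^y(q^y)^\top/\epsilon$ is positive semidefinite. With this choice,

$$\mathbb E[\xi\mid Y=y]=q^y,\qquad \mathbb E[\xi\xi^\top\mid Y=y]=\operatorname{diag}(q^y). \tag{9}$$

There are finitely many outcomes, all with dyadic probabilities. We can therefore realize $\xi$ as a function on a sufficiently large uniform Boolean cube, with $Y$ equal to parity.

Put $\xi_0=1-\sum_{i\ne0}\xi_i$ and $t_0=0$. Let $\mathcal H$ be the span of all the $\xi_i$. By (9),

$$\mathbb E[\xi_i\xi_k]=\nu_i\mathbf 1\{i=k\},\qquad \mathbb E[Y\xi_i\xi_k]=t_i\nu_i\mathbf 1\{i=k\},$$

where $\nu_0=1-\omega c^2$ and all other $\nu_i$ equal $\bar\nu$. These are exactly the eigenvectors of Definition 2, and their spectral measure is symmetric. The three constraints of the theorem hold:

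$$\alpha_{\mathcal H}\le\omega c^2\le\alpha,\qquad \dim\mathcal H=2n+1\le e^L,\qquad \ln\ln\chi_{\mathcal H}=3n\ln n\le e^L.$$

**Step 3: The barrier.** Consider an active prompt with $y=1$ and $j\le(1-\delta)n$. Then

$$-2\Psi(z)=-\frac1\Lambda\sum_{i=1}^nV_{ji}\ln(1+zt_i).$$

Since $1\le\Lambda\le n$ and $|V_{ji}|\le1$, we have $I_+\le e^n$.

For $z=-(1-e^{-\ell})$,

$$e^{-\min(\ell,N^i)}\le1+zt_i\le2e^{-\min(\ell,N^i)}.$$

Take $\ell\in[N^j,N^j+1]$. For $i\ge j$, the quantity $-\ln(1+zt_i)$ is within $1$ of $N^j$. For $i<j$, it lies in $[0,N^{j-1}]$. By (8),

$$-2\Psi(z)\ge\frac{(\Lambda+1)N^j-nN^{j-1}}\Lambda\ge N^j+n^2-1.$$

Integrating over this range, with $|dz|=e^{-\ell}d\ell$, gives $I_-\ge e^{n^2-2}$. Thus

$$F\ge1-2I_+/I_-\ge1-\delta.$$

For $y=-1$, the two integrals exchange roles, so again $YF\ge1-\delta$.

**Step 4: Averaging.** Idle prompts have $\Psi=0$ and hence $F=0$. Every remaining prompt has $YF\ge-1$. Since $\chi_{\mathcal H}<\infty$, Theorem 2 gives

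$$\mathrm{Adv}_\lambda=\mathbb E[YF]\ge\rho\big((1-\delta)^2-\delta\big)-\epsilon\ge(1-7\delta)\min\{1,4\lambda^2\alpha\Lambda^2\}.$$

Substituting $\Lambda=L/\pi-O(\ln L)$ and $\delta\le L^{-1/2}$ completes the proof of Theorem 3. ∎

**Proof of Corollary 2.** For the first pair, use the construction above with $\alpha=\varepsilon$, $\lambda=1$ and $L$ large. Its accuracy is at least $1-\varepsilon$. Its spectral measure $\nu$ is symmetric, so Proposition 1 gives $R_{\mathcal H,\sigma}\ge(1-\varepsilon)J_\sigma$.

For the second pair, take the prompt $(Y,\Theta)$ with

$$\Pr(Y=y,\Theta=t_i)=\nu_i(1+yt_i)/2.$$

Let the readouts be all functions of $\Theta$. The eigenvectors are the indicators $\mathbf 1\{\Theta=t_i\}$, and the spectral measure is again $\nu$. The accessibility is therefore unchanged, and by (3) so is every restricted risk.

Now $\Psi(z)=\ln(1+z\Theta)$, so $I_\pm=1/(1\pm\Theta)$ and $F=\Theta$. The advantage is $\mathbb E[Y\Theta]=\int t^2\,\nu(dt)\le\varepsilon$. ∎
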